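# Repairing Game Descriptions with Imperfect Information: Decidability and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A game with hidden information is faulty if a player cannot tell which moves are legal, or learns something that should stay secret. He et al. (2025) introduced automated repair for the Game Description Language and asked how it extends to such properties. We determine when repairability of ground GDL-II descriptions is decidable. A repair may rewrite the legality and observation rules and add any number of fluents, but it keeps the move domains. Requirements are written in finite-trace temporal logic with knowledge, and no horizon is given. The problem is decidable exactly when the players are required to be totally ordered by their information. It is then Ackermann-complete for one player against chance, and $\mathbf F_{\varepsilon_0}$-complete when the number of players is part of the input. The lower bounds only require that the original dynamics are kept, the game is well-formed, and each player is denied one secret. Moreover, if a repair may add a die roll, the problem becomes elementary for every fixed number of totally ordered players.

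## 1 Introduction

The language GDL-II describes finite games with chance and imperfect information (Thielscher 2010). Its observation rules must tell each player enough to play, without revealing what the game is meant to hide. Such properties can be verified automatically (Haufe and Thielscher 2012), but verification does not say how to correct a description that fails.

He, Mittelmann, Murano, Saffidine, and Thielscher (2025) gave the first automated repair method for games with perfect information. The user supplies a horizon and a budget of new rules. When the search fails, the user needs to know whether a larger budget would help. Their Theorem 3 answers this: for fixed fluents and a given horizon, polynomially many new rules suffice if any number does. They leave open the repair of finite-trace temporal properties and of epistemic properties.

We address both, without a horizon or a budget. We also let a repair add fluents, as designers do when they add a step counter or record what has been disclosed. The space of repairs is then infinite, so the first question is whether repairability is decidable.

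The answer depends on the *information order*, which specifies who must know at least as much as whom.

| Information order | Existence of a repair |
|---|---|
| one player and chance | $\mathbf F_\omega$-complete (Ackermann-complete) |
| total, number of players in the input | $\mathbf F_{\varepsilon_0}$-complete |
| any fixed order that is not total | undecidable |

In the decidable cases minimal repairs are computable. However, no primitive recursive function bounds the number of fluents that a one-player repair must add. For totally ordered players, no function that Peano arithmetic proves total bounds it.

The cause is that histories are a resource. To hide a fact, a repair must make the actual history look like one in which the fact is false. Each history lies in only one information set of a player, so the *number* of histories matters, although the requirements cannot count them. An added die supplies histories for free, and we show that it makes the problem elementary for each fixed total order.

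**Related work.** Halpern and Vardi (1989) classified satisfiability for logics of knowledge and time. Ordered information is the classical condition for decidable distributed synthesis (Pnueli and Rosner 1990; Finkbeiner and Schewe 2005), also with epistemic objectives (Maubert and Murano 2018). In those synthesis problems the observations are given, and a tower of exponentials bounds the complexity. Here the observations are what we synthesize.

Observation masks that protect a secret were synthesized by Cassez, Dubreil, and Marchand (2012). Ji, Yin, and Lafortune (2019) showed that nondeterminism helps when outputs are edited for secrecy. Badouel et al. (2007) studied control under several secrets. Our undecidability proof works in a setting close to theirs and uses the familiar chains of indistinguishable plays, as in Berwanger and van den Bogaard (2015).

Our algorithm is a backward search over a well-quasi-order (Abdulla et al. 2000). Known $\mathbf F_{\varepsilon_0}$-complete problems concern unbounded channels, data or processes (Haase, Schmitz, and Schnoebelen 2014; Decker and Thoma 2016; Balasubramanian 2022). In our problem the input has finitely many states and the solution is a finite game.

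**Outline.** Section 2 gives the background. Section 3 defines the problem and presents the complexity results. Section 4 gives the decision procedure, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Game Descriptions with Imperfect Information

A description $G$ has players $1,\dots,k$, the chance role `random`, a finite set $\beta$ of fluents, and a finite move domain for each role. As in He et al. (2025), descriptions are valid, ground and in restricted form:

- Bodies of `legal` rules contain only `true` literals.
- Bodies of `next` and `sees` rules contain only `true` and `does` literals.
- No other body mentions `does`, and no body mentions `legal`.

The rules determine an initial state $S_0\subseteq\beta$, the terminal states, the goal values and the legal moves. For a state $S$ and a joint move $A$, they determine the successor $u(A,S)$ and the percepts of each player. A joint move is legal if each of its components is.

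A *history* is a finite sequence of legal joint moves from $S_0$, each made in a non-terminal state. A *play* is a history that ends in a terminal state. We write $h\sim_p h'$ if $h$ and $h'$ have the same length and player $p$ has the same move and the same percepts in every step. The classes of $\sim_p$ are the *information sets* of $p$.

**Definition 1.** A description is *well-formed* if:

1. It has finitely many histories.
2. Every role has a legal move at every non-terminal history.
3. Every player has goal value 100 in some play.
4. Whenever $h\sim_p h'$, either both are terminal with the same goal values for $p$, or both are non-terminal with the same legal moves for $p$.

The first three conditions are termination, playability and weak winnability. The fourth collects the usual knowledge requirements on GDL-II games.

### 2.2 Temporal Logic with Knowledge

Formulas over $G$ are given by
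$$\varphi::=q\mid\neg\varphi\mid\varphi\wedge\varphi\mid\bigcirc\varphi\mid\varphi\,\mathsf U\,\varphi\mid K_p\varphi .$$
Here $q$ is a ground atom of $G$ whose value depends only on the current state, such as $\mathit{true}(f)$, $\mathit{legal}(r,a)$ or $\mathit{terminal}$.

In a well-formed game, a formula is evaluated at a play $\pi$ and a time $t\le|\pi|$. The operators $\bigcirc$ (weak next), $\mathsf U$ (until) and the derived $\Box$ (always) have their usual meaning on finite traces. The formula $K_p\varphi$ holds at $(\pi,t)$ if $\varphi$ holds at every $(\pi',t)$ such that the prefixes of length $t$ of $\pi$ and $\pi'$ are $\sim_p$-related. We write $G\models\varphi$ if $\varphi$ holds at time 0 of every play.

### 2.3 Fast-Growing Complexity

We use the fast-growing functions $F_\alpha$ and the complexity classes $\mathbf F_\alpha$ of Schmitz (2016), for $\alpha\in\{\omega,\varepsilon_0\}$. We abbreviate "primitive recursive" as PR. A problem solvable in time $f(F_\alpha(g(n)))$, with $f,g$ PR, is in $\mathbf F_\alpha$. An $\mathbf F_\alpha$-hard problem is not solvable in time $O(F_{\alpha'}(n))$ for any $\alpha'<\alpha$. Every PR function is computable within such a bound with $\alpha'<\omega$. Every provably total function of Peano arithmetic is computable within such a bound with $\alpha'<\varepsilon_0$ (Wainer 1972).

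A sequence $x_0,x_1,\dots$ in a quasi-order is *bad* if there are no $i<j$ with $x_i\le x_j$. We use two known length bounds.

**Fact 1** (Figueira et al. 2011; Schmitz 2014; 2016). *For every PR function $g$ there is a PR function $f$ such that, for all $n$:*

*(a) A bad sequence in $\mathbb N^d$, with $d\le g(n)$ and all entries of $x_i$ at most $g(n+i)$, has length at most $F_\omega(f(n))$.*

*(b) A decreasing sequence of ordinals below $\varepsilon_0$, whose $i$-th member has a Cantor normal form of size at most $g(n+i)$, has length at most $F_{\varepsilon_0}(f(n))$.*

*Labelled trees* are finite, rooted and unordered. We write $x\le y$, and say that $x$ *embeds* in $y$, if some injection from $x$ to $y$ preserves the root, the parent relation and the labels.

## 3 The Epistemic Repair Problem

### 3.1 Problem Definition

**Definition 2.** A *repair task* is a tuple $\langle G,\beta_0,\sqsubseteq,\Phi^+,\Phi^-\rangle$. Here $\beta_0\subseteq\beta$ is the set of *protected* fluents, the *information order* $\sqsubseteq$ is a preorder on the players, and $\Phi^+,\Phi^-$ are finite sets of formulas over $G$.

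A *repair* $G'$ may add fluents, with their `init` and `next` rules. It may also replace the `legal` rules, the `sees` rules (with any percepts), and the `next` rules of unprotected fluents. Everything else is kept, including the move domains. The repair is a *solution* if:

- $G'$ is well-formed;
- $p\sqsubseteq q$ implies ${\sim_q}\subseteq{\sim_p}$ in $G'$;
- $G'\models\varphi$ for all $\varphi\in\Phi^+$, and $G'\not\models\varphi$ for all $\varphi\in\Phi^-$.

The *epistemic repair problem* (ERP) asks whether a task has a solution.

If $\sqsubseteq$ is equality, it imposes no constraint. We write $n$ for the size of a task. Our lower bounds use only the following tasks.

**Definition 3.** A task is *plain* if $\beta_0=\beta$, $\Phi^-=\emptyset$, and $\Phi^+$ consists of at most one formula $\Box\neg K_p\,\mathit{secret}_p$ for each player $p$. The atom $\mathit{secret}_p$ is defined in $G$ from the fluents.

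Such a formula says that every information set of $p$ contains a history whose last state is not secret for $p$.

**Example 1.** Chance deals one of the cards $a,b,c$. The player then moves left or right. Moving left wins with $a$ or $c$, moving right wins with $b$ or $c$, and the other two combinations lead to an endless loop. After the deal, the player must not know that the card differs from $c$. Suppose that all three cards have to remain possible.

Cards $a$ and $b$ need different legal moves, so they lie in different information sets. Each of these sets needs a history with card $c$. If only one move of `random` deals $c$, there is no solution. If two moves deal $c$, there is one, although both moves lead to the same state.

### 3.2 Complexity Results

In the reductions we specify a game by listing its states and its *permitted* joint moves. The description has one fluent per state and one `next` rule per state and permitted joint move. Any other joint move leads to the empty state, which is non-terminal and cannot be left. Hence only permitted joint moves are legal at the non-terminal histories of a solution.

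We specify solutions by their histories and information sets. The proof of Lemma 1 turns these into rules. All upper bounds follow from Theorem 4.

**Theorem 1.** *ERP for one player is $\mathbf F_\omega$-complete. Hardness holds for plain tasks.*

*Proof.* (Hardness) A reset counter system has control states, counters $1,\dots,d$, and transitions $\delta=(q,\mathit{op},q')$. The operation increments a counter, resets it to zero, or decrements it if it is positive. Deciding whether a state $q_f$ is reachable from $q_0$ with all counters zero is $\mathbf F_\omega$-hard (Schnoebelen 2010).

The main states of the game are pairs $(q,x)$ with a *tag* $x\in\{\ell,0,1,\dots,d\}$. The initial state is $(q_0,\ell)$. The states $(q_f,x)$ and a state *lose* are terminal, and only $(q_f,\ell)$ has goal value 100. The role `random` plays *stay*, except where *fork* is also permitted below. At $(q,x)$ the player chooses a transition $\delta=(q,\mathit{op},q')$.

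- **Increment $i$.** *Stay* leads to $(q',x)$. If $x=\ell$, *fork* leads to $(q',i)$.
- **Reset $i$.** The next state is $(q',0)$ if $x=i$, and $(q',x)$ otherwise.
- **Decrement $i$.** *Stay* leads to $(\delta,1,x)$. If $x=\ell$, *fork* leads to $(\delta,1,z)$, where $z$ is a further tag. At $(\delta,1,x)$ the player must play *go*, which leads to $(\delta,2,x)$. There *go* is permitted if $x\ne z$ and leads to $(q',x)$, while *quit* is permitted if $x\ne\ell$ and leads to *lose*.

For a decrement $\delta$ of counter $i$, the states $(\delta,1,x)$ with $x\ne z$ and $(\delta,2,x)$ with $x\notin\{\ell,i\}$ are secret. No other state is. We show that $q_f$ is reachable iff this plain task has a solution.

"⇒": Take a run up to its first visit to $q_f$. Make only its next transition legal for the player, and make *fork* legal whenever that transition permits it. Keep one main information set, in which the number of histories with tag $i$ is the value of counter $i$.

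In the second phase of a decrement of $i$, separate the $z$-history and one $i$-history from the main set. Make only *quit* legal at these two, and only *go* at the others. At the end, reveal the goal value. The result is well-formed. Secrecy is ensured by tag $z$ in the first phase, and by tags $\ell$ and $i$ in the two sets of the second phase.

"⇐": Fix a winning play of a solution, and let $I_t$ be the information set of its prefix of length $t$. All histories in $I_t$ have the same moves of the player. The prefix itself is the only one with tag $\ell$. Every member of $I_{t+1}$ has its parent in $I_t$, and a parent whose tag is not $\ell$ has at most one child in $I_{t+1}$.

Let $n_i$ count the histories with tag $i$ in the current set $I_t$. An increment of $i$ raises $n_i$ by at most one, a reset of $i$ makes it zero, and no other step raises it.

Consider a decrement of $i$ whose first phase is at time $t$. By secrecy, $I_t$ contains a $z$-history. It has a child $g$, at which *quit* is the only legal move. By secrecy again, some $g'\sim g$ has tag $\ell$ or $i$. Since *quit* is the only legal move at $g'$, its tag is $i$ and $g'\notin I_{t+1}$. The parent of $g'$ is in $I_t$ and has tag $i$. So $n_i$ is positive before the decrement and drops by at least one.

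By induction, the player's transitions form a run in which counter $i$ is always at least $n_i$. This run reaches $q_f$. ∎

With more players, information sets are nested and can store trees.

**Theorem 2.** *ERP for total information orders, with the number of players part of the input, is $\mathbf F_{\varepsilon_0}$-complete. Hardness holds for plain tasks.*

*Proof (Sketch).* We simulate nested counter systems, which rewrite trees of bounded height. Each node is represented by one history, and each subtree by an information set. A formula cannot ensure that only one of several subtrees is rewritten. Therefore each step consumes the old tree and builds a new one, and cheating can only lose nodes. The full proof is in the Appendix. ∎

**Theorem 3.** *Fix a set of players and an information order. If the order is total, ERP is decidable. Otherwise it is $\Sigma^0_1$-complete, already for plain tasks.*

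*Proof.* The total case follows from Theorem 4. For any order we can enumerate the repairs and check each one, so ERP is in $\Sigma^0_1$.

(Hardness) Let $a$ and $b$ be incomparable players. Take a deterministic Turing machine that moves its head in every step and that, on blank tape, either halts or visits infinitely many cells. Halting is $\Sigma^0_1$-hard for such machines, because a step counter can be added to any machine.

Write machine configurations as words padded with blanks. A pair of equally long configurations $(c,c')$ is a *step pair* if $c'$ is the successor of $c$, and a *rest pair* if $c'=c$. These are disjoint regular languages over pairs of letters.

In the game, `random` spells a pair of words letter by letter and then stops. Stopping ends the game and is permitted only after a step pair or a rest pair. In each round after the first, $a$ must repeat the latest letter of the first word, and $b$ that of the second. All other moves of players are a fixed idle move. The state holds the latest letters and the state of a finite automaton.

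Only terminal states are secret. Rest pairs with a non-halting configuration are secret for $a$, and step pairs are secret for $b$. Player $a$ gets 100 iff the first word is an initial configuration. All other players always get 100.

Suppose that the machine halts, with run $c_0,\dots,c_m$ padded to a common length. Allow exactly the pairs $(c_i,c_i)$ and $(c_i,c_{i+1})$. Show player $p$ the letters of the first word if $a\sqsubseteq p$, and those of the second if $b\sqsubseteq p$. This respects $\sqsubseteq$, and the game is well-formed since all plays have the same length. Player $a$ sees only the first word and $b$ only the second, so both secrets are kept.

Conversely, a solution has a play whose first word is an initial configuration. Suppose that some play has a non-halting first word $c$. Then some play spells a step pair $(c,c')$: either this play does, or the secrecy requirement for $a$ supplies one. The requirement for $b$ then supplies a play $(c',c')$. All these words have the same length. So the machine uses bounded space and therefore halts. ∎

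We can now say how large a budget must be. Let the *cost* of a repair be the number of its edits, counting one for each added fluent, each added or deleted rule or body literal, and each changed head.

**Corollary 1.** *For total information orders, a minimum-cost solution is computable whenever a solution exists. The number of fluents that must be added to solve a solvable plain task has no PR bound for one player. Over all total orders, it has no bound that is provably total in Peano arithmetic.*

*Proof.* First decide whether a solution exists. If so, check the repairs in order of cost. Up to renaming new fluents and percepts, there are finitely many of each cost.

Suppose that $b(n)$ new fluents always suffice. No play of a terminating game repeats a state, so some solution has depth at most $2^{n+b(n)}$. Trying all labelled game trees of this depth, with all information partitions, decides ERP in time elementary in $n+b(n)$. For the stated kinds of $b$, this contradicts Theorems 1 and 2. ∎

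## 4 The Decision Procedure

Fix a task with $1\sqsubseteq2\sqsubseteq\dots\sqsubseteq k$. We first move conditions 3 and 4 of Definition 1 into the requirements. For all $p,a,v$, add $\Box\neg(\mathit{terminal}\wedge\mathit{goal}(p,100))$ to $\Phi^-$, and add $\Box(\psi\to K_p\psi)$ to $\Phi^+$ for each $\psi$ among
$$\mathit{terminal},\qquad \mathit{terminal}\wedge\mathit{goal}(p,v),\qquad \neg\mathit{terminal}\wedge\mathit{legal}(p,a).$$

A *profile* is a set of subformulas of $\Phi^+\cup\Phi^-$. A *type* consists of a state $S\subseteq\beta$, a set of legal moves for each role, and a set $\Gamma$ of profiles. The legal sets must be nonempty if $S$ is non-terminal. There are at most doubly exponentially many types.

**Definition 4.** A *configuration* is a finite nonempty set $X$ of points, each with a type, together with equivalence relations $\sim_p$ that respect $\sqsubseteq$ and such that $\sim_1$ has a single class.

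A *continuation* of $X$ is a finite forest with root set $X$. Each node carries a state and legal sets, and each level carries equivalence relations $\sim_p$ that respect $\sqsubseteq$. On the roots these data are those of $X$. We require:

- A node with a terminal state is a leaf.
- Any other node, with state $S$, has nonempty legal sets and exactly one child for each legal joint move $A$. The child's state agrees with $u(A,S)$ on $\beta_0$.
- Two $\sim_p$-related non-roots have $\sim_p$-related parents and are reached by the same move of $p$.

Formulas are evaluated on the branches as on plays. The *actual type* of a node consists of its state, its legal sets, and the sets of subformulas true at that node along the branches through it. A continuation *realizes* $X$ if the actual type of each root is its given type.

**Lemma 1.** *The task has a solution iff some realizable one-point configuration has state $S_0$ and a set $\Gamma$ such that every member of $\Gamma$ includes $\Phi^+$, and each formula of $\Phi^-$ is missing from some member of $\Gamma$.*

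*Proof.* The tree of histories of a solution realizes such a configuration.

For the converse we encode a finite tree by rules, as in Thielscher (2011). Add one fluent per node, with the root's fluent initially true. Derive the legal moves from the current node fluent. For each edge, use the parent's fluent and the joint move as a rule body. From this body derive the child's fluent, the child's unprotected fluents, and, as the percept of $p$, a name for the child's $\sim_p$-class. By the last item of Definition 4, the resulting information sets are the given classes. ∎

Let $W_i$ be the class of configurations realized by a continuation whose branches have fewer than $i$ edges. Thus $\emptyset=W_0\subseteq W_1\subseteq\cdots$.

**Definition 5.** A *covering* $f:Y\to X$ is a type-preserving map that sends every $\sim_p$-class onto a $\sim_p$-class, for each $p$. If one exists, $Y$ *covers* $X$. A *basis* of $W_i$ is a finite set $B\subseteq W_i$ such that every member of $W_i$ covers a member of $B$.

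We identify $B$ with the disjoint union of its members. For joint moves, write $A\approx_pA'$ if they agree on all players $q\sqsubseteq p$.

**Definition 6.** A *$B$-plan* for $X$ assigns a point $\kappa(x,A)$ of $B$ to each non-terminal $x\in X$ and each joint move $A$ legal at $x$, such that:

- **(P1)** The state of $\kappa(x,A)$ agrees on $\beta_0$ with the successor of the state of $x$ under $A$.
- **(P2)** If $\kappa(x,A)\sim_p b$, then $b=\kappa(x',A')$ for some $x'\sim_px$ and $A'\approx_pA$.
- **(P3)** For all $x$, $\Gamma(x)=\{\mathrm{pr}(x,\nu):\nu\in N(x)\}$.

Here $N(x)=\bigcup_A\Gamma(\kappa(x,A))$ for non-terminal $x$, and $N(x)=\{\mathit{end}\}$ otherwise. The profile $\mathrm{pr}(x,\nu)$ consists of the subformulas true at $(x,\nu)$, which are defined inductively. Atoms are read from $x$, and Boolean connectives are as usual. Further:

- $\bigcirc\psi$ is true if $\nu=\mathit{end}$ or $\psi\in\nu$.
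- $\psi\,\mathsf U\,\chi$ is true if $\chi$ is true, or if $\psi$ is true, $\nu\ne\mathit{end}$ and $\psi\,\mathsf U\,\chi\in\nu$.
- $K_p\psi$ is true if $\psi$ is true at all $(x',\nu')$ with $x'\sim_px$ and $\nu'\in N(x')$.

These clauses unfold the semantics by one step. So (P3) says exactly that the roots have their given types if each child $(x,A)$ has the actual type of $\kappa(x,A)$.

**Lemma 2.** *Let $B$ be a basis of $W_i$.*

*(a) $X\in W_{i+1}$ iff $X$ has a $B$-plan.*

*(b) Every configuration that covers a member of $W_{i+1}$ is in $W_{i+1}$.*

*(c) Every member of $W_{i+1}$ covers a member of $W_{i+1}$ whose size is bounded by a fixed PR function of $n$ and the size of $B$.*

*Proof.* (a) "⇒": Take a continuation witnessing $X\in W_{i+1}$. The descendants of a $\sim_1$-class at depth one are closed under all relations $\sim_p$. So this class, with its actual types, is in $W_i$ and covers a member of $B$. Let $\kappa$ be the union of these coverings. Then (P1) and (P3) hold because coverings preserve types. Condition (P2) holds because coverings map classes onto classes, and $\sim_p$-related children have $\sim_p$-related parents and $\approx_p$-related moves.

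"⇐": Take witnessing continuations of the members of $B$, and let $\mathcal C$ be their disjoint union. Attach to $x$, under the move $A$, a copy of the tree of $\mathcal C$ rooted at $\kappa(x,A)$. Call its nodes $(x,A,v)$, and put
$$(x,A,v)\sim_p(x',A',v')\iff x\sim_px',\quad A\approx_pA',\quad v\sim_pv'.$$
This is a continuation of $X$ whose branches have fewer than $i+1$ edges.

The projection $(x,A,v)\mapsto v$ maps each $\sim_p$-class onto a $\sim_p$-class. Indeed, if $v\sim_pv'$, then the root of $v'$ is $\sim_p$-related to $\kappa(x,A)$, and (P2) supplies $x'$ and $A'$. The projection is also an isomorphism on each attached tree. By induction on formulas, it preserves truth. So each child $(x,A)$ has the type of $\kappa(x,A)$, and (P3) shows that $X$ is realized.

(b) Let $f:Y\to X$ be a covering and $\kappa$ a plan for $X$. Then $(y,A)\mapsto\kappa(f(y),A)$ satisfies (P1) and (P2). Induction on formulas gives $\mathrm{pr}(y,\nu)=\mathrm{pr}(f(y),\nu)$, and hence (P3).

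(c) Let $\kappa$ be a plan for $X$. Let the colour $c_{k+1}(x)$ consist of the type of $x$ and the function $\kappa(x,\cdot)$. For $p=k,\dots,1$ put
$$c_p(x)=\{c_{p+1}(y):y\sim_px\}.$$
Let $f(x)=(c_1(x),\dots,c_{k+1}(x))$ and $X'=f(X)$. Relate two tuples by $\sim_p$ if their first $p$ entries agree. These relations respect $\sqsubseteq$, since ${\sim_p}={\sim_{p+1}}$ in $X$ implies $c_p(x)=\{c_{p+1}(x)\}$. The size of $X'$ is bounded by a tower of exponentials of height $O(k)$ in the number of colours.

The map $f$ clearly preserves each $\sim_p$. Suppose that $f(y)\sim_pf(x)$. Then $c_{p+1}(y)\in c_p(x)$, so some $x'\sim_px$ agrees with $y$ on the first $p+1$ entries. Repeating this inside the finer classes gives $x''\sim_px$ with $f(x'')=f(y)$. So $f$ is a covering.

Finally, $\kappa$ induces a map on $X'$ that satisfies (P1) and (P2). It satisfies (P3) by the same induction as in (b). So $X'\in W_{i+1}$. ∎

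Lemma 2 lets us compute a basis of each $W_i$. The next two lemmas, proved in the Appendix, bound the number of rounds.

**Lemma 3.** *Each configuration $X$ can be assigned a labelled tree $r(X)$ of height at most $k$ such that $r(X)\le r(Y)$ implies that $Y$ covers $X$. The alphabet depends only on the task, and its size is PR-bounded in $n$. The size of $r(X)$ is PR-bounded in $n+|X|$.*

**Lemma 4.** *For every PR function $g$ there is a PR function $f$ with the following property. A bad sequence of labelled trees, with height and alphabet size at most $g(n)$ and with $|x_i|\le g(n+i)$, has length at most $F_{\varepsilon_0}(f(n))$. For height at most one, its length is at most $F_\omega(f(n))$.*

**Theorem 4.** *ERP for total information orders is in $\mathbf F_{\varepsilon_0}$. For one player it is in $\mathbf F_\omega$.*

*Proof.* Start with $B_0=\emptyset$. Obtain $B_{i+1}$ by adding to $B_i$, up to isomorphism, all configurations within the bound of Lemma 2(c) that have a $B_i$-plan. By induction, $B_i$ is a basis of $W_i$.

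Stop when every member of $B_{i+1}$ covers a member of $B_i$. Then $W_{i+1}=W_i$ by Lemma 2(b), and all later classes are equal to it by Lemma 2(a). A one-point configuration covers only itself, so it is realizable iff it is in $B_i$. Lemma 1 now gives the answer.

In every round $i$ before the last, choose $X_i\in B_{i+1}$ that covers no member of $B_i$. For $i<j$ we have $X_i\in B_j$, so $X_j$ does not cover $X_i$. By Lemma 3, the sequence $r(X_0),r(X_1),\dots$ is bad. The size of $B_i$ and the time for round $i$ are PR-bounded in $n+i$. Lemma 4 therefore gives both bounds. ∎

**Repairs with a die.** Suppose that a repair may also replace each move $a$ of `random` by copies $(a,1),\dots,(a,m)$, for any $m$. The copies are legal together, and the protected rules and the formulas treat them as $a$.

**Theorem 5.** *With a die, ERP is decidable in elementary time for every fixed total information order. It remains undecidable for every order that is not total.*

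*Proof.* The reduction for Theorem 3 does not count histories and applies unchanged.

For a total order, let continuations have *at least* one child per legal joint move. Lemma 1 still holds, since surplus faces of the die can lead to an existing child. Let plans assign a nonempty *set* of points to each $(x,A)$. Conditions (P1) and (P2) now refer to the members of these sets, and $N(x)$ is the union over all of them. Lemma 2(a) holds with the same proof, attaching one tree for each member.

Now $W_i$ is also closed under images of coverings. Given $f:Y\to X$ and a continuation realizing $Y$, merge the roots that have the same image. This is a continuation of $X$, and truth below the roots is unchanged. Truth at the roots is unchanged by induction on formulas. For $K_p\psi$, the reason is that every $y'$ with $f(y')\sim_pf(y)$ has the same type as some $y''\sim_py$.

Apply the quotient of Lemma 2(c) with the types alone as colours. It shows that every $W_i$ has a basis among the configurations of one fixed size bound, which is elementary in $n$ for fixed $k$. Let $B_{i+1}$ consist of all configurations within this bound that have a $B_i$-plan. These sets increase and so stabilize after elementarily many rounds, each of which takes elementary time. ∎

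## 5 Conclusion

We classified the repair of GDL-II descriptions for temporal and epistemic requirements, when repairs may add fluents and keep the move domains. Repairability is decidable exactly for total information orders. The bounds for one player and for arbitrarily many ordered players are tight, and they show that a budgeted search cannot be made complete with any feasible budget. Allowing an extra die roll makes the problem elementary for each fixed total order.

The exact complexity for each fixed number $k\ge2$ of ordered players remains open. Our requirements are also qualitative: a secret counts as kept if the player is not certain of it. Repairs that must preserve probabilities are a natural next problem.

## A Proofs of Theorems

### A.1 Hardness in Theorem 2

A *nested counter system* has a finite label set $Q$, a height $k\ge1$, and rules
$$\rho=((q_0,\dots,q_i),(q'_0,\dots,q'_j)),\qquad 0\le i,j\le k.$$
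The rule applies to a tree with a path $v_0,\dots,v_i$ from the root, labelled $q_0,\dots,q_i$. With $m=\min(i,j)$, it relabels $v_0,\dots,v_m$ by $q'_0,\dots,q'_m$. If $j>i$, it attaches below $v_i$ a new path labelled $q'_{i+1},\dots,q'_j$. If $j<i$, it deletes the subtree at $v_{j+1}$.

*Coverability* asks whether a single node labelled $q_{\mathit{in}}$ can be rewritten into a tree with root label $q_f\ne q_{\mathit{in}}$. With $k$ part of the input, this problem is $\mathbf F_{\varepsilon_0}$-hard (Decker and Thoma 2016; see also Balasubramanian 2022).

**Programs.** We use instructions $\mathsf r(d,a)$ (read), $\mathsf w(d,a)$ (write) and $\mathsf{flip}$, with a depth $1\le d\le k$ and a label $a\in Q$. A *pass* for $\rho$ is a word
$$\mathsf r(1,q_1)\cdots\mathsf r(i,q_i)\ \ \mathsf w(1,q'_1)\cdots\mathsf w(j,q'_j)\ \ \mathsf r(d_1,a_1)\mathsf w(d_1,a_1)\cdots\mathsf r(d_s,a_s)\mathsf w(d_s,a_s)\ \ \mathsf{flip}$$
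with $s\ge0$, $d_1\le m+1$ and $d_{l+1}\le d_l+1$.

The reads of a pass form its *read tree*, under a root labelled $q_0$. The parent of a read of depth $d>1$ is the latest earlier read of depth $d-1$. The writes likewise form its *write tree*, under a root labelled $q'_0$.

The read–write pairs copy the nodes that $\rho$ leaves untouched. So $\rho$ rewrites the read tree into the write tree. Every application of $\rho$ arises in this way: list the untouched subtrees below $v_m,v_{m-1},\dots,v_0$ in depth-first order.

A *program* is a sequence of passes whose root labels lead from $q_{\mathit{in}}$ to $q_f$. Programs are recognized by a finite automaton of polynomial size whose final state has no outgoing transitions. A program is *sound* if its first pass has no reads and every later read tree embeds in the preceding write tree.

If $x\le y$ and $\rho$ rewrites $x$ to $x'$, then $\rho$ rewrites $y$ to some $y'\ge x'$. Hence a sound program witnesses coverability. Conversely, coverability yields a sound program in which all the embeddings are isomorphisms.

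**The game.** The players are $1,\dots,k+1$, with $p\sqsubseteq q$ iff $p\le q$. A state records the latest transition of the automaton, if any, and a *tag*. The initial tag is *root*. It has depth 0 and counts as both open and current. Every other tag has a depth in $1,\dots,k$, a label, and one status among *open*, *closed*, *old*, *current* and *dead*.

Player 1 chooses the next transition of the automaton. Each player $p\in\{2,\dots,k\}$ must play the bit that says whether the tag has depth at least $p-1$. Player $k+1$ and `random` each play a bit, which must be 0 unless stated otherwise. The instruction on the chosen transition acts as follows.

- $\mathsf w(d,a)$: If the tag is open of depth $d-1$, `random` may play 1, which changes the tag to $(d,a,\text{open})$. We call this a *birth*. An open tag of depth at least $d$ becomes closed.
- $\mathsf r(d,a)$: If the tag is $(d,a,\text{old})$, player $k+1$ and `random` may both play 1, which makes it current. Unequal bits are not permitted. A tag of depth at least $d$ that was already current becomes dead.
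- $\mathsf{flip}$: Apart from *root*, open and closed tags become old, and old and current tags become dead.

In all other cases the tag is unchanged. The game ends when the automaton reaches its final state. All players get 100 if the tag is then *root*, and 0 otherwise.

A state is secret for player $p\le k$ if the latest instruction is a read of depth at least $p$, and the tag either

- is current of depth $p-1$, or
- has depth at least $p$ without being current of depth $p$.

This plain task can be constructed in polynomial time.

**From a program to a solution.** Take a sound program whose embeddings are isomorphisms. Make only its next transition legal for player 1. Wherever a birth is permitted, make both bits legal for `random`. At any time there is then one history with tag *root* and one for each write so far. At each read, make current only the history that corresponds to it under the isomorphism, by making just one bit legal for player $k+1$ and `random` at each history.

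Player 1 cannot distinguish histories of equal length. For $2\le p\le k$, two distinct histories of equal length are $\sim_p$-related iff their writes have the same ancestor of depth $p-1$. A write counts as its own ancestor. Player $k+1$ sees everything, and after the last step so does everyone.

These relations are nested. Related histories have related parents, the same move of that player, and the same legal moves for that player. So the game is well-formed and respects the information order.

For secrecy, consider an information set of player $p$ after a read of depth at least $p$. If it is a single history of depth less than $p-1$, that history is not secret. Otherwise it contains exactly one history of depth $p-1$. If that history is not current, it is not secret. If it is current, it corresponds to the ancestor of depth $p-1$ of the latest read. The set then also contains the current history of depth $p$, which is not secret.

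**From a solution to a program.** Fix a winning play. Its tag is always *root*, and the moves of player 1 spell a program. From now on we consider only histories in which player 1 follows these moves. Since ${\sim_p}\subseteq{\sim_1}$, this set is closed under every $\sim_p$. The *name* of a history is the write at which its latest birth occurred, or *root* if there was none.

At each time, distinct histories have distinct names, and at most one history of each depth is open. This follows by induction on time. A history cannot have two children at a read: if the bit pairs $(0,0)$ and $(1,1)$ were both legal, then $(0,1)$ would be legal too. At a write of depth $d$, only the open history of depth $d-1$ can give birth, and the earlier open histories of depth at least $d$ are closed.

It follows that each name becomes current at most once, and only in the pass after its birth. It also follows that the births along a history occur at its name and at the ancestors of that name in the write tree.

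Fix a pass. For a read $v$, let $e(v)$ be the time just after the last read in the subtree of $v$. We define a map $\mu$ from the top of the read tree downwards, sending its root to *root*. We maintain that $\mu(v)$ names a history that was made current at $v$ and is still current at time $e(v)$.

Let $v$ have depth $d$ and parent $v'$. At time $e(v)$ there is a current history $g$ of depth $d-1$ named $\mu(v')$. For $d=1$, it is a prefix of the winning play. For $d>1$, it is a prefix of the history given by the invariant, because $e(v)\le e(v')$.

The history $g$ is secret for player $d$, so some $g'\sim_dg$ is not. If $d>1$, the moves of player $d$ show that $g'$ reached depth $d-1$ at the same time as $g$, namely at the write $\mu(v')$. In all cases, therefore, $g'$ has depth at least $d-1$. If its depth were $d-1$, it would have the same name as $g$ and so equal $g$. Hence $g'$ is current of depth $d$, and its name is a child of $\mu(v')$.

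The history $g'$ was made current at the latest read of depth $d$, which is $v$. So its name is a write of the preceding pass with the label of $v$. Let $\mu(v)$ be this name.

The map $\mu$ preserves parents and labels. It is injective because each name becomes current at most once. So the read tree embeds in the preceding write tree. In the first pass no tag is old, so the same argument shows that this pass has no reads. The program is sound. ∎

### A.2 Proof of Lemma 3

An embedding of $X$ in $Y$ does not suffice for a covering, because every additional class of $Y$ also needs an image. We therefore record what each class *avoids*. The well-quasi-order alone also follows from better-quasi-order theory (Abdulla and Nylén 2000), but we need size bounds. The marks below resemble the replication in the limit configurations of Wies, Zufferey, and Henzinger (2010).

Fix an alphabet and a bound on the height. For $s\ge1$, define $\mathrm{cap}_s(y)$ recursively. First apply $\mathrm{cap}_s$ to each child subtree of $y$. Then replace each isomorphism class of at least $s$ resulting subtrees by one member with a marked root. The number and sizes of the possible results are PR-bounded in $s$, the height and the alphabet size.

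For a marked tree $z$, let $z^m$ be obtained by recursively replacing each marked subtree with $m$ copies and erasing the marks. Induction on the height gives:

1. $y\le\mathrm{cap}_s(y)^m$ for $m\ge|y|$.
2. If $|x|\le s$ and $x\le\mathrm{cap}_s(y)^m$, then $x\le y$.
3. If $z\le z'$, with marks treated as part of the labels, then $z^m\le z'^m$.

For item 2, note that the root of $x$ has fewer than $s$ children, while each marked child stands for at least $s$ children of $y$.

Let $T$ be a finite nonempty set of trees, and let $s$ be the largest size of a member. Put
$$\mathrm{av}(T)=\{\mathrm{cap}_s(y):\text{no member of }T\text{ embeds in }y\}.$$

**Claim.** *If every member of $\mathrm{av}(T)$ embeds in a member of $\mathrm{av}(T')$, then for every $x'\in T'$ some member of $T$ embeds in $x'$.*

Otherwise $z=\mathrm{cap}_s(x')$ is in $\mathrm{av}(T)$. So $z\le z'$ for some $z'=\mathrm{cap}_{s'}(y')$, where $s'$ is the largest size in $T'$ and no member of $T'$ embeds in $y'$. For large $m$, items 1 and 3 give $x'\le z^m\le z'^m$. Item 2 gives $x'\le y'$, a contradiction.

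We now define $r$. Treat single points as the classes of a relation $\sim_{k+1}$, and encode a point by one node labelled with its type. Let a $\sim_p$-class $C$ consist of the $\sim_{p+1}$-classes $C_1,\dots,C_l$. The tree $r(C)$ has a new root with two groups of child subtrees, distinguished by a flag in their root labels:

- the trees $r(C_1),\dots,r(C_l)$;
- the members of $\mathrm{av}(\{r(C_1),\dots,r(C_l)\})$, taken for the alphabet and height used at level $p+1$.

Each level adds one to the height and enlarges the alphabet by a constant factor. Since $X$ is a single $\sim_1$-class, this defines $r(X)$ with the stated bounds.

We show by downward induction on $p$ that $r(C)\le r(D)$, for $\sim_p$-classes $C$ and $D$, gives a type-preserving map from $D$ onto $C$ that sends finer classes onto finer classes. For points this is immediate.

Let $D$ consist of the classes $D_j$. The first group gives an injection $\iota$ with $r(C_i)\le r(D_{\iota(i)})$. By the Claim, the second group gives for every remaining $D_j$ some $C_i$ with $r(C_i)\le r(D_j)$. Map each $D_j$ onto its $C_i$ by induction. Every $C_i$ is an image, so the union of these maps is as required. The case $p=1$ is the lemma. ∎

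### A.3 Proof of Lemma 4

A tree of height at most one is a vector that records its root label and counts its children by label. So Fact 1(a) gives the second bound.

For the first bound we use the residual method of Schmitz and Schnoebelen (2011). Bounds of this kind appear in Haase, Schmitz, and Schnoebelen (2014); we include the argument for completeness.

An *expression* is a finite term $E=\sum_i\prod_jM(E_{ij})$, where the $E_{ij}$ are expressions and empty sums and products are allowed. It denotes a quasi-order. Sums are disjoint unions, products are ordered componentwise, and $M$ forms finite multisets, ordered by injections that send each element to one at least as large. Products of expressions are expanded by distributivity.

Trees of height 0 form a sum of empty products, one per label. If $E$ denotes the trees of height at most $h$, those of height at most $h+1$ form a sum of copies of $M(E)$, one per label.

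The *weight* of an element is the largest cardinality of a multiset occurring in it. With $\oplus$ the natural sum of ordinals, put
$$o(E)=\bigoplus_i\omega^{e_i}<\varepsilon_0,\qquad\text{where } e_i=\bigoplus_j\omega^{o(E_{ij})}.$$

For $x\in E$ we construct, by induction on $E$, an expression $E/x$ with $o(E/x)<o(E)$. We also construct a map $\theta$ from $\{y:x\not\le y\}$ to $E/x$ that does not increase weight and such that $\theta(y)\le\theta(y')$ implies $y\le y'$.

Let $x=(X_j)_j$ lie in the summand $\prod_jM(E_j)$. Keep the other summands, and replace this one by
$$\sum_j\ \sum_{v\in X_j}\ \sum_{l<|X_j|}\ E_j^{\,l}\times M(E_j/v)\times\prod_{j'\ne j}M(E_{j'}).$$

On the other summands $\theta$ is the identity. Suppose that $y=(Y_j)_j$ lies in the replaced summand and $x\not\le y$. Then $X_j\not\le Y_j$ for some $j$. Some $v\in X_j$ has only $l<|X_j|$ elements of $Y_j$ above it, since otherwise $X_j$ could be embedded greedily. List these $l$ elements, map the other elements of $Y_j$ into $E_j/v$ by induction, and keep the other components. This defines $\theta(y)$ with both properties.

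In the exponent of each new summand, the term $\omega^{o(E_j)}$ is replaced by the natural sum of $\omega^{o(E_j/v)}$ and $l$ exponents of $o(E_j)$. Each of these is smaller than $\omega^{o(E_j)}$, and so is their natural sum. Hence $o(E/x)<o(E)$. The size of $E/x$ is PR-bounded in the size of $E$ and the weight of $x$.

Given a bad sequence in $E$, pass to $E/x_0$ and apply $\theta$ to the remaining members. They form a bad sequence again, with no larger weights. Repeating this yields a decreasing sequence of ordinals that is at least as long as the bad sequence. Its $i$-th member has size PR-bounded in $n+i$, so Fact 1(b) applies. ∎
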